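# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A TRUST-REGION SQP-FILTER ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Fletcher, Gould, Leyffer, Toint, and Wächter [*SIAM J. Optim.*, 13 (2002), pp. 635–659] is given a short proof. One induction, with one small parameter, replaces the separate analyses of finite and infinite filters. We keep the original assumptions on smoothness, boundedness, and the steps. We also make explicit two radius rules that the original proof uses tacitly: a rejected step strictly shrinks the radius, and an accepted step shrinks it by at most a fixed factor. Unless the algorithm stops or restoration fails, the constraint violation and the criticality measure tend to zero along a subsequence that converges to a Fritz John point. This is a Karush–Kuhn–Tucker point under a constraint qualification, also tacit in the original. Examples show that none of the three tacit conditions can be omitted.

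**Key words.** nonlinear programming, filter methods, trust regions, sequential quadratic programming, global convergence

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

This paper concerns the convergence of a filter method for the smooth, possibly nonconvex, problem

$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & c_{\mathcal E}(x)=0,\\ & c_{\mathcal I}(x)\ge 0,\end{array}\tag{1.1}
$$

with $x\in\mathbb R^n$. We write $g$ for the gradient of $f$, and $A_{\mathcal E}$ and $A_{\mathcal I}$ for the Jacobians of the constraints. A feasible $x$ is a *Fritz John point* if some $(y_0,y_{\mathcal E},y_{\mathcal I})\neq0$ satisfies

$$
y_0\,g(x)=A_{\mathcal E}(x)^Ty_{\mathcal E}+A_{\mathcal I}(x)^Ty_{\mathcal I},\qquad y_0\ge0,\quad y_{\mathcal I}\ge0,\quad\langle y_{\mathcal I},c_{\mathcal I}(x)\rangle=0. \tag{1.2}
$$

It is a *Karush–Kuhn–Tucker (KKT) point* if one can take $y_0=1$.

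Filter methods are due to Fletcher and Leyffer [5]. The one studied here is the sequential quadratic programming (SQP) method of Fletcher, Gould, Leyffer, Toint, and Wächter [4], which requires only approximate subproblem solutions. Their convergence result, Theorem 3.14 of [4], rests on thirteen lemmas. It treats infinitely and finitely many filter insertions separately, and establishes first feasibility and then criticality in each case. The same plan is followed by Conn, Gould, and Toint [2], and for related algorithms by Gould and Toint [8] and Eason and Biegler [3].

Other analyses concern different algorithms. Fletcher, Leyffer, and Toint [6] solve each subproblem globally and reset the radius after each accepted step; Kiessling, Leyffer, and Vanaret [9] adapt their argument to a funnel. Gonzaga, Karas, and Vanti [7] and Ribeiro, Karas, and Gonzaga [11] assume an efficiency condition on the step, which must then be verified for each method. Our strategy is to show that the filter stops growing when there is no critical accumulation point. This idea appears in [7, 11] and, for linesearch methods, in Wächter and Biegler [12].

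The local estimates below, and the separation of filter entries, come from [4] and are proved again here. The simplification is in Lemma 3.4. A lower bound on the infeasibility of the filter entries makes short steps successful, and the success of short steps preserves that lower bound. One induction therefore proves both statements. There is then no infinite filter to analyze, no need to establish feasibility first, and no need to study how a short step might be rejected. We know of no earlier proof arranged in this way.

Read literally, Theorem 3.14 of [4] is false, because its proof uses three conditions that it does not state. Two concern the radius update (section 2.3). The third is a constraint qualification, needed only to conclude that the limit point is a KKT point (Lemma 3.2). We prove the theorem with these conditions made explicit and no others added. The appendix gives a counterexample for the omission of each.

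## 2. The trust-region SQP-filter algorithm.

### 2.1. The composite step.

Norms are Euclidean, and infeasibility is measured by

$$
\theta(x)=\max\Big[0,\ \max_{i\in\mathcal E}|c_i(x)|,\ \max_{i\in\mathcal I}-c_i(x)\Big].\tag{2.1}
$$

At the iterate $x_k$ we write $f_k$, $g_k$, and $\theta_k$ for the values of $f$, $g$, and $\theta$. Iteration $k$ uses a radius $\Delta_k>0$, a symmetric matrix $H_k$, the model $m_k(x_k+s)=f_k+\langle g_k,s\rangle+\frac12\langle s,H_ks\rangle$, and the linearized constraints

$$
c_{\mathcal E}(x_k)+A_{\mathcal E}(x_k)s=0,\qquad c_{\mathcal I}(x_k)+A_{\mathcal I}(x_k)s\ge0.\tag{2.2}
$$

The *normal step* $n_k$ is a solution of (2.2). It is assumed that, for some constants $\kappa_{\rm usc},\delta_n>0$,

$$
\theta_k\le\delta_n\quad\Longrightarrow\quad n_k\text{ exists and }\|n_k\|\le\kappa_{\rm usc}\theta_k.\tag{2.3}
$$

Iteration $k$ is *compatible* if $n_k$ exists and

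$$
\|n_k\|\le\kappa_\Delta\Delta_k\min[1,\kappa_\mu\Delta_k^\mu].\tag{2.4}
$$

Given $n_k$, define

$$
\mathcal T_k=\{t\mid A_{\mathcal E}(x_k)t=0,\ \ c_{\mathcal I}(x_k)+A_{\mathcal I}(x_k)(n_k+t)\ge0,\ \ \|t\|\le1\}
$$

and the criticality measure

$$
\chi_k=-\min_{t\in\mathcal T_k}\langle g_k+H_kn_k,t\rangle\ \ge 0.\tag{2.5}
$$

A compatible iteration computes a step $s_k=n_k+t_k$ that solves (2.2), has $\|s_k\|\le\Delta_k$, and achieves the Cauchy decrease

$$
m_k(x_k+n_k)-m_k(x_k+s_k)\ge\kappa_{\rm tmd}\,\chi_k\min\left[\frac{\chi_k}{1+\|H_k\|},\Delta_k\right].\tag{2.6}
$$

We set $\operatorname{pred}_k=f_k-m_k(x_k+s_k)$ and $\rho_k=(f_k-f(x_k+s_k))/\operatorname{pred}_k$.

### 2.2. The filter.

A point $x$ is *acceptable for the pair* $(\theta_j,f_j)$ if

$$
\theta(x)\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad f(x)\le f_j-\gamma_\theta\theta_j.\tag{2.7}
$$

The *filter* is a list of such pairs, and $x$ is acceptable for the filter if it is acceptable for each of them. To *add $x_k$ to the filter* is to append $(\theta_k,f_k)$.

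In [4], this operation also deletes the older pairs with $\theta_j\ge\theta_k$ and $f_j-\gamma_\theta\theta_j\ge f_k-\gamma_\theta\theta_k$. A point acceptable for the new pair is acceptable for all of these. Deletion thus has no effect on the iterates, and we omit it.

### 2.3. The algorithm.

**Algorithm 2.1.**

**Step 0.** Choose $x_0$, $\Delta_0>0$, $H_0$, and constants $0<\gamma_0<\gamma_1<1\le\gamma_2$, $\ 0<\eta_1\le\eta_2<1$, $\ \gamma_\theta,\kappa_\theta,\mu\in(0,1)$, $\ \kappa_\Delta,\kappa_{\rm tmd}\in(0,1]$, $\ \kappa_\mu>0$, and $\psi>1/(1+\mu)$. Start with $k=0$ and an empty filter.

**Step 1.** Stop if $\theta_k=\chi_k=0$.

**Step 2.** If iteration $k$ is compatible, go to Step 3. If not, add $x_k$ to the filter and call a *restoration procedure*. It must return $x_{k+1}$, $\Delta_{k+1}$, and $n_{k+1}$ such that $x_{k+1}$ is acceptable for the filter and iteration $k+1$ is compatible. Stop if it fails, and otherwise go to Step 7.

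**Step 3.** Compute $s_k$.

**Step 4.** Reject $s_k$ if $x_k+s_k$ is unacceptable for the filter or for $(\theta_k,f_k)$. Also reject it if $\rho_k<\eta_1$ and

$$
\operatorname{pred}_k\ge\kappa_\theta\theta_k^\psi.\tag{2.8}
$$

After a rejection, keep $x_k$, $n_k$, and $H_k$, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$, increase $k$ by one, and return to Step 2.

**Step 5.** The iteration is *successful*. Add $x_k$ to the filter if (2.8) fails.

**Step 6.** Set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\ge\gamma_0\Delta_k$. If (2.8) holds and $\rho_k\ge\eta_2$, choose $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$.

**Step 7.** Choose $H_{k+1}$, increase $k$ by one, and return to Step 1.

This is Algorithm 2.1 of [4] with two details made explicit. First, $\gamma_1=1$ is formally allowed there, but the proof of Lemma 3.13 of [4] needs infinitely many successful iterations, so rejections must shrink the radius. Second, the bound $\Delta_{k+1}\ge\gamma_0\Delta_k$ is missing from Step 6 there, but is used in the proofs of Lemmas 3.9 and 3.12 of [4].

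As in [4], restoration is an unspecified method for minimizing $\theta$, which either drives $\theta$ to zero or fails by converging to an infeasible first-order critical point of $\theta$. In the first case it ends finitely, for the reason given in [4]. A feasible iterate has $n_k=0$ and satisfies (2.8), so it never enters the filter. Every point with small enough $\theta$ is therefore acceptable and, by (2.3) at that point, compatible.

Let $\mathcal R$ be the set of incompatible iterations, and $\mathcal Z\supseteq\mathcal R$ the set of those at which $x_k$ is added to the filter. Step 2 ensures that $\mathcal R$ contains no two consecutive indices. Each new iterate is tested against every pair added so far, and a rejection changes neither the iterate nor the filter. Hence

$$
x_k\text{ is acceptable for }(\theta_j,f_j)\text{ whenever }j\in\mathcal Z\text{ and }j<k.\tag{2.9}
$$

## 3. Convergence to first-order critical points.

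Throughout this section we assume (2.3), (2.6) for $k\notin\mathcal R$, and the following three conditions from [4].

**AS1.** The functions $f$, $c_{\mathcal E}$, and $c_{\mathcal I}$ are twice continuously differentiable on $\mathbb R^n$.

**AS2.** The sequence $\{H_k\}$ is bounded.

**AS3.** All iterates lie in a compact set $X$.

We begin with the elementary estimates, collected under one constant.

**Lemma 3.1.** *There is a $\kappa\ge1$ such that every $k\in\mathcal R$ satisfies*

$$
\theta_k>\kappa^{-1}\min[1,\Delta_k]^{1+\mu},\tag{3.1}
$$

*and every $k\notin\mathcal R$ satisfies*

$$
\theta_k\le\kappa\Delta_k^{1+\mu},\tag{3.2}
$$

$$
\operatorname{pred}_k\ge\kappa_{\rm tmd}\chi_k\min[\chi_k/\kappa,\Delta_k]-\kappa\theta_k\quad\text{if }\theta_k\le\delta_n,\tag{3.3}
$$

$$
\max\big[\,|f(x_k+s_k)-m_k(x_k+s_k)|,\ \theta(x_k+s_k)\,\big]\le\kappa\Delta_k^2\quad\text{if }\Delta_k\le1.\tag{3.4}
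$$

*Proof.* Each inequality remains true when $\kappa$ is increased, so we may treat them separately. Let $M$ bound every $\|H_k\|$, and also the gradients and Hessians of $f$ and the $c_i$ within distance one of $X$.

Take $\kappa^{-1}\le\min\big[\delta_n,\ \kappa_\Delta\min[1,\kappa_\mu]/\kappa_{\rm usc}\big]$. If (3.1) fails, then (2.3) provides an $n_k$ satisfying (2.4), so $k\notin\mathcal R$.

Now let $k\notin\mathcal R$. Since $n_k$ solves (2.2), we have $\theta_k\le M\|n_k\|$, and (2.4) gives (3.2). If $\theta_k\le\delta_n$, then (2.3) gives

$$
m_k(x_k+n_k)-f_k\le M\|n_k\|+\tfrac12M\|n_k\|^2\le M\kappa_{\rm usc}\big(1+\tfrac12\kappa_{\rm usc}\delta_n\big)\theta_k,
$$

and (3.3) follows from (2.6). Finally, $s_k$ solves (2.2) and $\|s_k\|\le\Delta_k$, so Taylor's theorem yields (3.4) with the constant $M$. □

The next lemma interprets the limit $\theta_k,\chi_k\to0$. For a feasible point $x_*$, let $\mathcal T_*$ be defined like $\mathcal T_k$, with $x_*$ and $0$ in place of $x_k$ and $n_k$. The perturbation argument in Lemma 3.2 of [4] relies on the lower semicontinuity of these sets along the subsequence considered, that is,

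$$
\lim_{j\to\infty}\operatorname{dist}(t,\mathcal T_{k_j})=0\quad\text{for every }t\in\mathcal T_*.\tag{3.5}
$$

The Mangasarian–Fromovitz constraint qualification (MFCQ) [10] holds at $x_*$ if $A_{\mathcal E}(x_*)$ has full row rank and some $t$ in its null space has $\langle\nabla c_i(x_*),t\rangle>0$ for every active inequality.

**Lemma 3.2.** *Suppose that $k_j\notin\mathcal R$, $x_{k_j}\to x_*$, $\theta_{k_j}\to0$, and $\chi_{k_j}\to0$. Then $x_*$ is a Fritz John point. It is a KKT point if (3.5) holds, and MFCQ at $x_*$ implies (3.5).*

*Proof.* The point $x_*$ is feasible by continuity, and $n_{k_j}\to0$ by (2.3). Assume (3.5), let $t\in\mathcal T_*$, and choose $t^{(j)}\in\mathcal T_{k_j}$ tending to $t$. By AS2, the inequality $\langle g_{k_j}+H_{k_j}n_{k_j},t^{(j)}\rangle\ge-\chi_{k_j}$ becomes $\langle g(x_*),t\rangle\ge0$ in the limit. So $t=0$ minimizes $\langle g(x_*),t\rangle$ over $\mathcal T_*$. The norm constraint is inactive there, and linear programming duality gives (1.2) with $y_0=1$.

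Under MFCQ, some point of $\mathcal T_*$ satisfies all its defining inequalities strictly. By convexity, such points are dense in $\mathcal T_*$, so it suffices to check (3.5) for them. The projection of such a $t$ onto the null space of $A_{\mathcal E}(x_{k_j})$ tends to $t$, by the rank condition, and therefore lies in $\mathcal T_{k_j}$ for large $j$.

If MFCQ fails, then either a dependence among the rows of $A_{\mathcal E}(x_*)$ or Motzkin's theorem of the alternative gives (1.2) with $y_0=0$. □

It remains to find such a subsequence. We argue by contradiction, and suppose in the next two lemmas that, for some $\epsilon\in(0,\delta_n]$,

$$
\max[\theta_k,\chi_k]\ge\epsilon\quad\text{for all }k\notin\mathcal R.\tag{3.6}
$$

Put $\sigma=\frac12\kappa_{\rm tmd}\epsilon$. Because $0<\mu<1$ and $\psi(1+\mu)>1$, we can fix a positive $\delta\le\min[1,\Delta_0,\epsilon/\kappa]$ such that every $d\in(0,\delta]$ satisfies

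$$
\kappa^2d^{1+\mu}+\kappa_\theta\big(\kappa d^{1+\mu}\big)^\psi\le\eta_2(1-\eta_2)\,\sigma d\tag{3.7}
$$

and

$$
\kappa d^2\le(1-\gamma_\theta)\,\kappa^{-1}(\gamma_0d)^{1+\mu}.\tag{3.8}
$$

We write

$$
\tau=\kappa^{-1}(\gamma_0\delta)^{1+\mu}\quad\text{and}\quad d_k=\min[\Delta_k,\delta].
$$

Inequality (3.7) controls the objective function.

**Lemma 3.3.** *Suppose that (3.6) holds and that $k\notin\mathcal R$.*

(i) *If $\Delta_k\le\delta$ or $\theta_k\le\tau$, then $\operatorname{pred}_k\ge\sigma d_k$ and (2.8) holds.*

(ii) *If $\Delta_k\le\delta$, then $\rho_k\ge\eta_2$ and $f(x_k+s_k)\le f_k-\gamma_\theta\theta_k$.*

*Proof.* (i) We have $\theta_k\le\kappa d_k^{1+\mu}$, by (3.2) if $\Delta_k\le\delta$, and because $\tau\le\kappa\delta^{1+\mu}$ otherwise. Thus (3.7) gives

$$
\kappa\theta_k+\kappa_\theta\theta_k^\psi\le\eta_2\sigma d_k.\tag{3.9}
$$

In particular $\theta_k<\epsilon\le\delta_n$, so $\chi_k\ge\epsilon$ by (3.6). Since $\delta\le\epsilon/\kappa$, (3.3) and (3.9) yield

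$$
\operatorname{pred}_k\ge2\sigma d_k-\kappa\theta_k\ge\sigma d_k\ge\kappa_\theta\theta_k^\psi .
$$

(ii) Here $d_k=\Delta_k\le1$. By (3.4) and part (i), $|\rho_k-1|\le\kappa d_k^2/(\sigma d_k)$. This is at most $1-\eta_2$ by (3.7), as $\kappa d_k^2\le\kappa^2d_k^{1+\mu}$. Hence $f_k-f(x_k+s_k)\ge\eta_2\sigma d_k\ge\gamma_\theta\theta_k$ by (3.9). □

Inequality (3.8) controls the filter. It says that the infeasibility left by a step of radius at most $\delta$ is much smaller than that needed to trigger a restoration. This drives the main induction.

**Lemma 3.4.** *Suppose that (3.6) holds. Then, for every $k$:*

(a) *if $k\in\mathcal Z$, then $\theta_k>\tau$;*

(b) *if $k\notin\mathcal R$ and $\Delta_k\le\delta$, then iteration $k$ is successful, $\Delta_{k+1}\ge\Delta_k$, and $k+1\notin\mathcal R$.*

*Proof.* Assume both statements for all indices below $k$.

(a) If $k\in\mathcal Z\setminus\mathcal R$, then (2.8) fails, and $\theta_k>\tau$ by Lemma 3.3(i). If $k\in\mathcal R$, then by (3.1) it is enough to show that $\Delta_k\ge\gamma_0\delta$. This is true for $k=0$. For $k>0$ we have $k-1\notin\mathcal R$, so (b) at $k-1$ forces $\Delta_{k-1}>\delta$. Hence $\Delta_k\ge\gamma_0\Delta_{k-1}>\gamma_0\delta$.

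(b) By (3.4) and (3.8),

$$
\theta(x_k+s_k)\le\kappa\Delta_k^2\le(1-\gamma_\theta)\kappa^{-1}(\gamma_0\Delta_k)^{1+\mu}\le(1-\gamma_\theta)\tau.\tag{3.10}
$$

Every pair already in the filter has $\theta_j>\tau$ by (a), so $x_k+s_k$ is acceptable for the filter. Lemma 3.3 shows that it is acceptable for $(\theta_k,f_k)$, that (2.8) holds, and that $\rho_k\ge\eta_2$. The iteration is therefore successful, and $\Delta_{k+1}\ge\Delta_k$. Now (3.10) gives $\theta_{k+1}\le\kappa^{-1}\min[1,\Delta_{k+1}]^{1+\mu}$, so $k+1\notin\mathcal R$ by (3.1). □

The convergence theorem follows.

**Theorem 3.5.** *Apply Algorithm 2.1, as stated in section 2.3, to problem (1.1). Suppose that it does not stop in Step 1, that AS1–AS3 and (2.3) hold, and that (2.6) holds for $k\notin\mathcal R$. Then either a restoration fails, by converging to an infeasible first-order critical point of $\theta$, or there are a subsequence $\{k_j\}$ of compatible iterations and a point $x_*$ such that*

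$$
\lim_{j\to\infty}x_{k_j}=x_*\quad\text{and}\quad\lim_{j\to\infty}\theta_{k_j}=\lim_{j\to\infty}\chi_{k_j}=0.\tag{3.11}
$$

*In the latter case $x_*$ is a Fritz John point of (1.1). It is a KKT point if (3.5) holds, and in particular if MFCQ holds at $x_*$.*

*Proof.* Suppose that no restoration fails, so that the sequence of iterations is infinite. Assume that (3.6) holds for some $\epsilon\in(0,\delta_n]$.

If $j<k$ both belong to $\mathcal Z$, then (2.7), (2.9), and Lemma 3.4(a) give

$$
\max[\theta_j-\theta_k,\ f_j-f_k]\ge\gamma_\theta\theta_j>\gamma_\theta\tau .
$$

The pairs indexed by $\mathcal Z$ are thus uniformly separated. They lie in a bounded set by AS1 and AS3, so $\mathcal Z$ is finite. Let $k_0$ exceed all its elements.

From $k_0$ on there is no restoration, and by Lemma 3.4(b) the radius can decrease only when it exceeds $\delta$. Hence

$$
\Delta_k\ge d_k\ge\Delta_{\min}\stackrel{\rm def}{=}\min[\Delta_{k_0},\gamma_0\delta]\quad\text{for all }k\ge k_0 .
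$$

Since $\gamma_1<1$, infinitely many iterations must then be successful.

A successful $k\ge k_0$ is not in $\mathcal Z$, so it satisfies (2.8) and $\rho_k\ge\eta_1$. Using (2.8) when $\theta_k>\tau$, and Lemma 3.3(i) when $\theta_k\le\tau$, we obtain

$$
f_k-f_{k+1}\ge\eta_1\operatorname{pred}_k\ge\eta_1\min[\kappa_\theta\tau^\psi,\ \sigma\Delta_{\min}]>0 .
$$

The other iterations beyond $k_0$ leave $f_k$ unchanged. Therefore $f_k\to-\infty$, contrary to AS1 and AS3.

So (3.6) fails for every $\epsilon$, and the infimum of $\max[\theta_k,\chi_k]$ over $k\notin\mathcal R$ is zero. It is not attained, because Step 1 never stops the algorithm and rejections change neither $\theta_k$ nor $\chi_k$. Hence $\max[\theta_k,\chi_k]$ tends to zero along a subsequence of compatible iterations, and AS3 provides a further subsequence satisfying (3.11). Lemma 3.2 completes the proof. □

## 4. Conclusion and perspectives.

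We have reduced the convergence analysis of [4] to two local lemmas, one induction, and a standard passage to the limit. The argument also displays the role of the parameters. The conditions $\mu>0$ and $\psi(1+\mu)>1$ give (3.7), which makes the objective function govern nearly feasible iterations. The condition $\mu<1$ gives (3.8), which prevents a short step from being followed by a restoration.

Like the original theorem, ours concerns one accumulation point and gives no rate of convergence. It would be interesting to know whether the same induction shortens the analysis of the variants in [3, 8].

## Appendix. The three tacit conditions.

In the following examples $x=(u,v)$, $f(x)=u^2$, $H_k=0$, and $q(v)=v+v^2$. The constants are those suggested in [4]; we use $\kappa_\Delta=0.7$, $\kappa_\mu=100$, $\kappa_{\rm tmd}=\eta_1=0.01$, $\eta_2=0.9$, $\gamma_\theta=\kappa_\theta=10^{-4}$, and $\psi=2$.

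For $0<v\le\frac12$, the Newton step $\nu=-q(v)/q'(v)$ satisfies $|\nu|\le v\le q(v)$ and $0<v+\nu<v/2$. Thus the normal step $(0,\nu)$ obeys (2.3), and it obeys (2.4) when $\Delta_k=1$. In the first two examples $\theta_k$ is positive and is at least halved at every iteration, so every new point passes (2.7). AS1–AS3, (2.3), and (2.6) hold in all three.

**Example A.1 (no constraint qualification).** Impose $q(v)=0$ and $(u-1)q(v)=0$. Start at $(1,\frac12)$ and keep $\Delta_k=1$. At $(1,v)$ the constraint gradients are $(0,q'(v))$ and $(q(v),0)$, so $(0,\nu)$ is the only solution of (2.2). Hence $\chi_k=\operatorname{pred}_k=0$, condition (2.8) fails, and every iteration is successful. The iterates converge to $(1,0)$. There $g=(2,0)$, while the constraint gradients are $(0,1)$ and $(0,0)$, so the limit is not a KKT point. This is an instance of the known gap between approximate and exact KKT conditions; see Andreani, Haeser, and Martínez [1].

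**Example A.2 (no lower bound on the radius in Step 6).** Impose only $q(v)=0$, and start at $(1,\frac12)$. At $x_k=(1,v)$ with $\Delta_k=1$, take $s_k=(-\frac12,\nu)$. Then $\chi_k=2$, $\operatorname{pred}_k=1$, and $\rho_k=\frac34\in[\eta_1,\eta_2)$. The iteration is successful, and $x_{k+1}=(\frac12,v')$ with $v'=v+\nu$. Without the lower bound we may choose $\Delta_{k+1}<\|n_{k+1}\|$, which forces a restoration. This may return $(1,v'/2)$ with radius one, and the cycle repeats. The only accumulation points are $(1,0)$ and $(\frac12,0)$, and neither is a Fritz John point.

**Example A.3 ($\gamma_1=1$).** For the problem of Example A.2, take $x_0=(1,0)$, $\Delta_0=2$, and $s_0=(-2,0)$. Then $\operatorname{pred}_0=4$ and $\rho_0=0$, so the step is rejected. If $\gamma_1=1$, the radius may be kept and the same step rejected forever, although $x_0$ is not a Fritz John point.
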